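# Gram-Eval: Certifiable LLM Evaluation from Short Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying a model's average loss on $M$ test points to within $\epsilon$ takes about $\epsilon^{-2}$ evaluations if nothing is known about the model. It takes about $\epsilon^{-1}$ given an untrusted list of all its losses. We ask how many bits about the model are needed to cut the cost to a fraction $\rho$ of $\epsilon^{-2}$. A variance-reducing partition needs almost $M$ bits when $\rho$ is small. A table of subscores needs $\tilde\Theta(\epsilon^2M\rho^{-2})$ entries, however its subsets and weights are chosen. This shows that the block-sum protocol of Gur and Rothblum is optimal among linear reports, up to logarithms. Our main result is that it is not optimal in general. For every $\gamma>0$ and all $\epsilon\le\rho\le1$, a report of $\tilde O(\epsilon^2M\rho^{-3/2-\gamma})$ bits, built from Gram matrices, suffices. For small $\rho$, every report needs at least $\epsilon^2M/(2\rho)$ bits.

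## 1 Introduction

Benchmark scores of large language models (LLMs) are expensive to compute, and they are often announced by parties with a stake in them. Wang, Chen, Li and Xu [1] measure the cost of a trustworthy score by its *test sample complexity*. This is the least number of test points with which some algorithm certifies a given model on a given task. They show that the generic cost, roughly $\epsilon^{-2}$, falls to a fraction $\rho$ of itself if the evaluator has a *benign partition*, whose cells have small loss variance.

Both notions leave a resource uncounted. The best algorithm is chosen separately for each model, so it may depend on the model in any way. A benign partition is likewise information about the model. We call such information a *report*, and require that a false report cannot invalidate the certificate. Two questions follow.

(P1) How long must a report be to achieve a given ratio $\rho$?

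(P2) What should it contain? Are partitions, or tables of subscores, the best use of its length?

Up to logarithmic factors, and for small $\rho\ge\epsilon$, our findings are as follows.

| Report | Length |
|---|---|
| Benign partition | at least $(1-o(1))M$ as $\rho\to0$ |
| Best score table | $\epsilon^2M\rho^{-2}$ |
| Gram-Eval (this paper) | at most $\epsilon^2M\rho^{-3/2-\gamma}$ |
| Any report | at least $\epsilon^2M\rho^{-1}$ |

**1.** We determine the trade-off for score tables up to logarithms, allowing overlapping subsets, real weights and adaptive evaluators.

**2.** We construct Gram-Eval, which beats this trade-off by a power of $\rho$ throughout its range. At $\epsilon=M^{-1/2}$, it lowers the combined number of report bits and evaluations from $\tilde O(M^{2/3})$ [2] to $M^{3/5+o(1)}$.

**3.** We prove a lower bound for arbitrary reports. It places the length at which savings begin at $\epsilon^2M$, up to logarithms. The optimal exponent of $1/\rho$ lies in $[1,3/2]$, and we do not determine it.

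Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the lower bounds, Section 5 gives the construction, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

**Efficient evaluation.** Stratification [1, 3] and predictions of the losses [4, 5] save test points by reducing variance. Our reports are too short to predict individual losses, so their savings have a different source.

**Proofs of proximity.** For binary losses, our schemes are non-interactive proofs of proximity for Hamming weight. The closest work is that of Gur and Rothblum [2], who introduced this model. Their protocol reports $m$ block sums and makes $\tilde O(\sqrt{M/m}/\epsilon)$ queries. To our knowledge, this trade-off has not been improved. They also show that proof length times query count is $\Omega(\min\{M,\epsilon^{-2}\})$. Arnon, Ben-David and Yogev [6] study one-sided error. With interaction, about $1/\epsilon$ queries suffice [7], and such protocols have been applied to model evaluation [8]. Our reports are written before the evaluator tosses any coins.

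**Techniques.** We use expander codes [9], row-and-column tests for product codes [10], and routing networks as in holographic proofs [11]. Our chain of tables is modeled on the sum-check protocol [12], and the square layout recalls [13]. The tree of partial sums is familiar from [7], and the sampling at several scales follows [2]. Theorem 4.1 applies the density-restoring argument of [14]. The new ingredient is a test that forces a fictitious loss vector to be binary even at positions that are never evaluated.

## 3 Problem Formulation

A model has losses $z\in[0,1]^M$ on a test set. Evaluating point $i$ reveals $z_i$, so we assume deterministic decoding or fixed seeds. The target is $R(z)=M^{-1}\sum_iz_i$. For an IID test set, the usual Hoeffding term converts an interval for $R(z)$ into one for the population risk.

**Definition 3.1 (Certified scheme).** A scheme consists of a report map $\pi:[0,1]^M\to\{0,1\}^b$ and a randomized evaluator. The evaluator reads a string, adaptively evaluates at most $n$ points, and either rejects or returns an estimate $\hat R$. The scheme is *$(n,\epsilon,\delta)$-certified* if, for every $z$:

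- given any string, it returns an estimate with $|\hat R-R(z)|>\epsilon$ with probability at most $\delta$;
- given $\pi(z)$, it rejects with probability at most $\delta$.

After a rejection one can fall back on ordinary sampling. A scheme is therefore a list of $2^b$ algorithms, all valid for every model, such that each model is evaluated cheaply by one of them.

**Definition 3.2 (Score table).** A score table of size $m$ is a report $\pi(z)=\Phi z$, where $\Phi\in\mathbb R^{m\times M}$ is fixed in advance. Its entries have unlimited precision.

For example, the 57 subject accuracies on MMLU form a score table.

**Remark 3.3 (Range of $\rho$).** If the report lists all losses, then $O(\epsilon^{-1}\ln(1/\delta))$ spot checks suffice. Conversely, for small $\epsilon$, changing $\Theta(\epsilon M)$ random losses can move $R$ by more than $2\epsilon$. The change escapes $n\le M/6$ evaluations with probability $e^{-O(\epsilon n)}$. These folklore facts show that the smallest achievable ratio is $\rho\asymp\epsilon$.

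**Remark 3.4 (Benign partitions are long).** Suppose that for every binary $z$ the report names a partition into at most $K$ cells, with average within-cell variance at most $v\le1/4$. The majority labels of the cells then reproduce $z$ with at most $2vM$ errors. Counting gives $b\ge(1-h(2v))M-K$, where $h$ is the binary entropy. The guarantee in [1] tends to zero only if $v\to0$ and $K=o(\epsilon^{-2/3})$. For $M\ge\epsilon^{-2}$, this forces $b\ge(1-o(1))M$.

## 4 Intrinsic Limits of Short Reports

In this section $\delta=1/10$, $0<\epsilon\le1/4$, $n,m\ge1$, and $c>0$ is a small absolute constant.

**Theorem 4.1.** If $M\ge\epsilon^{-2}$ and $n\le c\epsilon^{-2}$, every $(n,\epsilon,\delta)$-certified scheme has $b>M/(2n)$.

With $n=\rho\epsilon^{-2}$, this reads $b>\epsilon^2M/(2\rho)$. Score tables need a higher power of $1/\rho$.

**Theorem 4.2.**

- *(Lower bound)* If $n\le cM$, every $(n,\epsilon,\delta)$-certified scheme with a score table of size $m$ satisfies
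$$\epsilon^2\Bigl(n+\frac{n^2m}{M}\Bigr)\ge\frac{c}{\ln M}.$$
- *(Matching upper bound, after [2])* For $\epsilon\le\rho\le1$, a table of size $O(\epsilon^2M\rho^{-2}\ln^2(1/\epsilon))$ allows $n=O(\rho\epsilon^{-2})$.

The obstruction is a *spike*. A dishonest party computes the table from a fictitious vector that equals $z$ except at a few positions, where it lies far outside $[0,1]$. Every statistic that avoids those positions is correct, and the evaluator is unlikely to visit them.

## 5 Sample-Efficient Evaluation via Gram Matrices

**Theorem 5.1.** For every $\gamma\in(0,1/2)$ there is a constant $C_\gamma$ with the following property. Let $0<\epsilon,\delta\le1/4$, $M\ge\epsilon^{-2}$ and $\epsilon\le\rho\le1$. There is an $(n,\epsilon,\delta)$-certified scheme with
$$n\le C_\gamma\,\rho\,\frac{\ln(1/\delta)}{\epsilon^2},\qquad b\le C_\gamma\,\frac{\epsilon^2M}{\rho^{3/2+\gamma}}\,\ln^2\frac1\epsilon .$$
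For $\rho=\epsilon$ one can take $b\le C_\gamma\epsilon^{1/2-\gamma}M$.

Taking $\rho=M^{-2/5}$ and using Theorem 4.2 gives a polynomial separation.

**Corollary 5.2.** At $\epsilon=M^{-1/2}$ and $\delta=1/10$, there are schemes with $n+b\le M^{3/5+o(1)}$. Every score table has $n+m\ge M^{2/3-o(1)}$.

The construction rests on the next theorem. An *audit* of some claims about $z$ consists of an auxiliary string and a randomized check. The evaluated positions are drawn independently of $z$ and of everything reported. Truthful claims with the truthful string are always accepted. We write $\|\cdot\|_0$ for the number of nonzero entries.

**Theorem 5.3.** Fix an integer $t\ge1$. Let $z\in\{0,1\}^N$, and consider $w$ partitions of $[N]$ with at most $K$ cells each, where $K\ge\max\{2,\sqrt N\}$. For every integer $k\ge1$, the claimed cell totals have an audit that

- uses $O_t(kK^{1+1/t})\,(w\log_2 kK)^{O_t(1)}$ bits, and
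- evaluates each point with probability $O_t(1/k)$.

If it accepts with probability above $2/3$, then some $\tilde z\in\{0,1\}^N$ with $\|\tilde z-z\|_0\le2^tk$ has exactly the claimed totals in all $w$ partitions.

**Example 5.4.** Take the trivial partition and a large constant $k$. Given $M^{1/2+\gamma}$ bits, an evaluator who reruns a small fixed fraction of a large benchmark can certify the number of correct answers to within an additive constant. By Theorem 4.2, a score table needs $\Omega(M/\ln M)$ entries to do the same for the total of bounded losses.

**Ruling out spikes.** An integer vector is binary exactly when its sum of squares equals its sum. It is therefore enough to certify the norm of the fictitious vector. Arrange the losses in a matrix $Z$. Report a few linear combinations $SZ$ of its rows, together with inner products between rows. The correct rows and the reported combinations span the fictitious rows, so their inner products determine the fictitious norms.

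A full Gram matrix is too long, so we use a chain of compressed ones. Let $K=r^t$ with $r\ge2$, and index the rows of a $K\times K$ matrix $X$ by $[r]^t$. Let $X_j$ be the matrix whose row $u\in[r]^j$ concatenates the rows of $X$ with prefix $u$.

Let $D$ be the least positive integer with $2^D\ge1536krD^{2t+1}$, and put $d=kD^t$. Define
$$S_0=(1),\qquad P_j=S_{j-1}\otimes I_r,\qquad S_j=H_jP_j,\qquad T_j(X)=P_jX_jX_j^\top .$$
Here $H_j$ is the hashing matrix of Lemma B.1, with $D$ maps and sparsity $2dD^t$. It has $512kD^{2t+1}$ rows and at most $r$ times as many columns, so the lemma applies. Write $S=S_t$, and define the partial trace by
$$(\operatorname{ptr}T)[h,u]=\sum_{i\in[r]}T[(h,i),(u,i)].$$

> **Algorithm 1 (Gram audit).**
>
> **Input.** Access to $Z\in\{0,1\}^{K\times K}$, and a public integer matrix $\Gamma$ that contains the rows of $S$.
>
> **Report.** Integer matrices $\hat Y,\hat Y',\hat T_1,\dots,\hat T_t$, claimed to equal $\Gamma Z,\Gamma Z^\top,T_1(Z),\dots,T_t(Z)$. Let $\hat W$ be the part of $\hat Y$ that claims $SZ$.
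>
> **Checks on the report alone.**
>
> (a) $\hat Y\Gamma^\top=\Gamma\hat Y'^\top$.
>
> (b) $H_t\hat T_tS^\top=\hat W\hat W^\top$.
>
> (c) Each $\hat T_jP_j^\top$ is symmetric.
>
> (d) $\operatorname{ptr}\hat T_j=H_{j-1}\hat T_{j-1}$ for $j\ge2$.
>
> (e) $\operatorname{ptr}\hat T_1$ equals $D^{-t}$ times the sum of the entries of $\hat W$.
>
> **Spot checks.** Each selection is made independently with probability $1/d$.
>
> 1. Select rows and columns of $Z$, and verify their claims in $\hat Y'$ and $\hat Y$. For each selected row $z_u$, also verify that column $u$ of $H_t\hat T_t$ equals $\hat Wz_u^\top$.
> 2. Select entries of $\hat W$ and recompute them.
> 3. For each $j$, select rows and columns of $\hat T_j$ and recompute the resulting submatrix.

**Lemma 5.5.** Algorithm 1 is an audit that evaluates each entry with probability $O_t(1/k)$. Apart from the claims for rows of $\Gamma$ outside $S$, its report has $O_t(krK)(\log_2 kK)^{O_t(1)}$ bits. If it accepts with probability above $2/3$, there is a binary matrix $\tilde Z$ with
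$$\|\tilde Z-Z\|_0\le2^tk,\qquad \Gamma\tilde Z=\hat Y,\qquad \Gamma\tilde Z^\top=\hat Y'.$$

**From audits to evaluation.** Gram-Eval reports the totals of blocks of about $\epsilon^{-1/2}$ points, and then halves the blocks repeatedly. At each scale it audits groups of about $1/\epsilon$ cells by Theorem 5.3. This assigns consistent totals of the right order to almost all cells without listing them. Every scale costs about $\epsilon^{1/2}$ bits per test point.

## 6 Conclusion and Further Discussions

Information that makes a model cheap to certify can be far shorter than information that predicts its losses. Score tables capture part of this gain, and quadratic statistics capture polynomially more.

Three questions remain. The first is the optimal exponent of $1/\rho$ in $[1,3/2]$. The second is whether the method can be made practical: our constants are large, the public combinatorial objects come from the probabilistic method, and we have run no experiments. The third is how the trade-off changes when rerunning a test point can change its loss.

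## A Missing Proofs

**General notation.** A vector is $s$-sparse if it has at most $s$ nonzero entries. We use Hoeffding's bounds for sampling both with and without replacement.

### Proof of Theorem 4.1

Suppose $bn\le M/2$. Some report is shared by at least $2^{M-b}$ binary vectors. Fix this report, and let $X$ be uniform on those vectors.

Choose a largest set $F$ that has an assignment $x_F$ with $\mathbb P(X_F=x_F)\ge2^{-|F|(1-1/n)}$. This probability is at most $2^{b-|F|}$, so $|F|\le bn\le M/2$. By maximality, every set $T$ disjoint from $F$ with $|T|\le n$ satisfies
$$\mathbb P(X_T=x_T\mid X_F=x_F)\le2\cdot2^{-|T|}\qquad\text{for all }x_T.$$

Let $U$ and $U'$ equal $x_F$ on $F$. Elsewhere let them have independent Bernoulli entries, with means $1/2$ and $1/2+14\epsilon$ respectively. By the display, each transcript is at most twice as likely under the conditioned $X$ as under $U$. So on $U$ the evaluator returns an estimate with probability at least $0.45$.

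Put $\mu=\mathbb ER(U)$, so that $\mathbb ER(U')\ge\mu+7\epsilon$. By Chebyshev's inequality, each of $R(U)$ and $R(U')$ is within $2\epsilon$ of its mean with probability at least $15/16$. An estimate at most $\mu+3\epsilon$ is therefore returned with probability at least $0.45-0.1-1/16$ on $U$, and at most $0.1+1/16$ on $U'$.

The two transcripts thus have total variation distance at least $1/8$. Their Kullback–Leibler divergence is at most $4(14\epsilon)^2n$. For small $c$ this contradicts Pinsker's inequality. ∎

### Proof of Theorem 4.2

We prove the lower bound here. The upper bound follows the proof of Theorem 5.1.

Let $W$ be the span of $\mathbf 1$ and the rows of $\Phi$, and put $\alpha=4m/M$. Lemma B.3 gives $\Omega=\operatorname{diag}(\omega)$ with at least $M/2$ weights equal to one, such that the projection $\Pi$ onto $\Omega W$ has diagonal at most $\alpha$. Put $Q=I-\Pi$, and note that $\Pi\omega=\omega$. Set
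$$\sigma=\frac1{8\sqrt{\ln M}},\qquad p=\frac1{100n},\qquad a=\frac{9\epsilon}{\sigma p},\qquad \kappa=a^2(p\alpha n+p^2n).$$
Then $\kappa=81\epsilon^2\sigma^{-2}(100\alpha n^2+n)$. If the claimed inequality fails and $c$ is small, then $\kappa\le10^{-4}$. In particular $a^2\alpha\le0.01$ and $ap\le0.01$.

*Two instances.* Let $A$ contain each index independently with probability $p$, and let $v_i=a\omega_i\mathbf 1\{i\in A\}$. With an independent $\xi\sim N(0,I)$, define
$$z=\tfrac12\mathbf 1+\sigma\Omega Q\xi,\qquad z'=z+\sigma\Omega\Pi v.$$
Give the evaluator the report $\Phi(\tfrac12\mathbf 1)$. It is truthful for $z$, and $R(z)=1/2$. Since $pM$ is large, with probability at least $0.99$,
$$R(z')-\tfrac12=\frac{\sigma a}{M}\sum_{i\in A}\omega_i^2\ge\frac{\sigma ap}{4}>2\epsilon .$$

Each $(Q\xi)_j$ is centered Gaussian with variance at most one. Each $(\Pi v)_j$ has mean $ap\omega_j$ and is a sum of independent terms whose squared ranges total at most $a^2\alpha$. By a union bound, with probability at least $0.99$ all these quantities have absolute value at most $2\sqrt{\ln M}$. In that case $z,z'\in[0,1]^M$. Let the evaluator reject if it sees a value outside $[0,1]$.

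An estimate within $\epsilon$ of $1/2$ is thus returned with probability at least $0.79$ on $z$, and at most $0.12$ on $z'$.

*Indistinguishability.* Let $T$ be the set evaluated on $z$, which is independent of $A$. Let $P_T$ project onto the span of $\{Qe_j:j\in T\}$.

For $j\in T$ we have $P_Te_j=Qe_j$, so $(P_T)_{jj}\ge1-\alpha$. Since $\operatorname{tr}P_T\le|T|$, it follows that $\sum_{i\notin T}(P_T)_{ii}\le\alpha n$. Also $P_T\omega=0$, so $\|P_T\omega_{T^c}\|^2=\|P_T\omega_T\|^2\le n$. Consequently
$$\mathbb E\|P_Tv_{T^c}\|^2\le a^2p\,\alpha n+a^2p^2n=\kappa.$$

Stop the evaluator just before a query that would make the current set $T$ meet $A$ or satisfy $\|P_Tv\|^2>100\kappa$. On $z$ this happens with probability at most $0.02$.

Outside $A$, the vector $z'$ agrees with $\tfrac12\mathbf 1+\sigma\Omega Q(\xi-v)$. Condition on $A$ and orthonormalize the queried vectors $Qe_j$ in order. Each new direction $f$ reveals at most a variable that is $N(0,1)$ on $z$ and $N(-\langle f,v\rangle,1)$ on $z'$. By the chain rule, the stopped transcripts have divergence at most $50\kappa$, and hence total variation distance at most $0.05$.

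This gives $0.79-0.02-0.05\le0.12$, a contradiction. ∎

### Proof of Lemma 5.5

*Completeness and cost.* For every real matrix $X$,
$$\operatorname{ptr}T_j(X)=S_{j-1}X_{j-1}X_{j-1}^\top .$$
The true values for any real $X$ therefore satisfy (a)–(d), and $\operatorname{ptr}T_1(X)=\|X\|_F^2$. The columns of $S$ sum to $D^t$, so (e) holds for binary $X$.

The matrices $S$ and $P_j$ have at most $D^t$ nonzero entries per column. Each entry of $Z$ is thus evaluated with probability $O(tD^t/d)=O(t/k)$. Each reported matrix counted in the lemma has $O(krKD^{2t+1})$ entries of $O_t(\log kK)$ bits, and $D=O_t(\log kK)$.

Induction with Lemma B.1 shows that, over any abelian group,
$$(D/2)^j\|x\|_0\le\|S_jx\|_0\le D^j\|x\|_0\qquad\text{whenever }\|x\|_0\le2d.\tag{1}$$

*Consequences of acceptance.* Suppose the audit accepts with probability above $2/3$. Then (a)–(e) hold. Since $(1-1/d)^d\le1/e$ and $(1-1/e)^2>1/3$, we also have:

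- the sets $A$ of rows and $A'$ of columns that fail check 1 each have fewer than $d$ elements;
- $\|\hat W-SZ\|_0<d$;
- for each $j$, fewer than $d$ columns of $\hat T_j-T_j(Z)$ have $d$ or more nonzero entries.

*The fictitious matrix.* Put $\Delta=\hat Y-\Gamma Z$ and $V=\hat Y'^\top-Z\Gamma^\top$. These are supported on the columns $A'$ and the rows $A$ respectively. Check (a) gives $\Delta\Gamma^\top=\Gamma V$.

By (1), the columns of $\Gamma$ indexed by $A'$ are independent. So there is a matrix $L$, zero outside the columns $A'$, with $x\Gamma^\top L=x$ for all row vectors $x$ supported on $A'$. Put $\tilde Z=Z+VL$. Then $\tilde Z-Z$ is supported on $A\times A'$, and $\Gamma VL=\Delta$ gives $\Gamma\tilde Z=\hat Y$.

The columns of $VL\Gamma^\top-V$ are supported on $A$ and annihilated by $\Gamma$, so they vanish. Hence $\Gamma\tilde Z^\top=\hat Y'$.

We have $S(\tilde Z-Z)=\hat W-SZ$. Applying (1) to each column over $\mathbb R$ gives $\|\tilde Z-Z\|_0\le(2/D)^td=2^tk$. Applying it over $\mathbb R/\mathbb Z$ shows that $\tilde Z$ has integer entries.

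*The tables are exact for $\tilde Z$.* Let $E_j=\hat T_j-T_j(\tilde Z)$. By check 1, the matrix $H_tE_t=H_t\hat T_t-\hat W\tilde Z^\top$ vanishes outside the columns $A$. By (b), $H_tE_tS^\top=0$. So (1) gives $H_tE_t=0$.

Suppose now that $H_jE_j=0$. If $u\in[r]^j$ is not a prefix of a member of $A$, column $u$ of $T_j(\tilde Z)-T_j(Z)$ is $P_j$ times a $d$-sparse vector. All but at most $2d$ columns of $E_j$ are therefore $(d+dD^{j-1})$-sparse. These columns lie in the kernel of $H_j$, so they vanish.

Every row of $E_j$ is now $2d$-sparse. By (c), $E_jP_j^\top$ is symmetric, and so
$$E_jS_j^\top=E_jP_j^\top H_j^\top=P_j(H_jE_j)^\top=0 .$$
By (1), $E_j=0$. If $j\ge2$, then (d) gives $H_{j-1}E_{j-1}=\operatorname{ptr}E_j=0$, and the induction continues.

Thus $E_1=0$, and (e) says that $\sum_{u,v}\tilde Z_{uv}(\tilde Z_{uv}-1)=0$. The entries are integers, so every term is nonnegative. Hence $\tilde Z$ is binary. ∎

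### Proof of Theorem 5.3

Choose $K'=r^t$, with $r$ a power of two and $2K\le K'\le2^{t+1}K$. Place $z$ in a $K'\times K'$ matrix $Z$, padded with zeros.

For each partition, some permutation of the positions puts different cells in disjoint sets of columns, because this needs at most $K+N/K'\le K'$ columns. By Lemma B.4, the permutation is a product of $O(\log K')$ masked flips.

*Layers.* Consider a flip of a row-index bit, with permutation matrix $F$. Let the public binary matrix $\chi$ mark the positions that move. The flip takes a binary matrix $X$ to $X'$ exactly when there are binary matrices $U,V$ with
$$X+\chi=2U+V,\qquad X'=X-U+FU.\tag{2}$$
Indeed, the first equation forces $U$ to be the entrywise product of $X$ and $\chi$. For a column-index bit, use the same equations on the transposes.

Write down (2) for every flip of every permutation, starting from $Z$. Add the equation $Z+V_0=\chi_0$, where $V_0$ is binary and $\chi_0$ marks the positions that are not padding. The resulting system involves $\ell=O_t(w\log K)$ binary matrices, which we call layers. Each entry of a true layer depends on at most one coordinate of $z$.

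*The audit.* Let $H$ be the matrix of Lemma B.1 with $K'$ columns and sparsity $2^{t+2}k\ell$. Run Algorithm 1 on $Z$ with parameter $k$, and on every other layer with parameter $k\ell$. In each run, include in $\Gamma$ the all-ones row, $H$, and $HF$ for every bit flip $F$.

Check on the claims that each equation holds after multiplication on the left by $H$. Also check that the claimed column sums of the final layers add up to the claimed cell totals. The cost bounds follow from Lemma 5.5.

*Soundness.* If the audit accepts with probability above $2/3$, so does each run. We obtain a binary fictitious version of every layer.

The true layers satisfy each equation, and each equation has at most four terms involving layers. Its residual on the fictitious layers is therefore $2^{t+2}k\ell$-sparse. The residual is annihilated by $H$, so it is zero.

Thus $\tilde Z$ vanishes on the padding, and the final fictitious layers are the prescribed permutations of $\tilde Z$. Their column sums are as claimed. Take $\tilde z$ to be $\tilde Z$ without its padding. ∎

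### Proof of Theorem 5.1

Fix $t=\lceil1/\gamma\rceil$. Implied constants may depend on $t$. The hypothesis $M\ge\epsilon^{-2}$ is used only up to a constant factor, so it suffices to achieve error $O(\epsilon)$.

#### Step 1: one batch

Let $B=2^J$ and $C_t=2^{t+1}+32$. A *batch* consists of $B^2$ blocks of $B$ binary losses. The blocks have true totals $y$ and claimed totals $\hat y\in\{0,\dots,B\}^{B^2}$.

We construct an audit with $B^{2+1/t}J^{O(1)}$ bits and $O(B^2/J)$ expected evaluations. Acceptance with probability above $5/6$ will imply
$$\|\hat y-y\|_1\le C_tJB.\tag{3}$$

*Groups.* Halve the blocks repeatedly, and call the pieces of size $2^j$ the level-$j$ cells. Put $w_j=B/2^j$ and $\Lambda=32J$. For each $1\le j\le J$, Lemma B.2 gives $\Lambda$ partitions of the level-$j$ cells into $w_j$ groups of $B^2$ cells.

The *input* of a level-$j$ group is the list of totals of the $2B^2$ children of its cells. We write it as $j$ binary vectors, one for each binary digit.

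The *holders* at level $j$ are the level-$j$ groups and the level-$(j+1)$ groups, the latter viewed as sets of children. At level $J$, the table $\hat y$ replaces the second kind. The holders form at most $2\Lambda$ partitions of the level-$j$ cells, each with at most $w_j$ parts.

Let $H^{(j)}$ be the matrix of Lemma B.1 on the level-$j$ cells, with $O(J)$ maps and sparsity $s_j=2^{t+2+j}J^4$.

*The report.* For a level-$j$ group, form the following partitions of its children. Choose a level $i\in\{j-1,j\}$ with $i\ge1$, a partition into holders at level $i$, and one hash map of $H^{(i)}$. Classify each child by the holder and the hash value of the level-$i$ cell containing it. This gives $O(J^2)$ partitions, each with at most $256s_iw_i=O(BJ^4)$ classes.

For each digit vector, report the class totals and the auxiliary string of Theorem 5.3, with parameter
$$k_1=J,\qquad k_j=2^jJ^3\quad(j\ge2).$$
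Since $w_jk_j\le BJ^3$, the total length is $B^{2+1/t}J^{O(1)}$.

*The checks.* Take any two holders at level $j$, and restrict the vector of cell totals to their intersection. The claims of each holder determine, linearly, a value for $H^{(j)}$ applied to this restriction. Check that the two values agree. This needs no evaluations.

Next, recompute each entry of $\hat y$ independently with probability $1/(JB)$. Finally, at each level, choose one group uniformly and audit all its digit vectors.

The table and level 1 cost $O(B^2/J)$ expected evaluations. Each higher level costs $O(j2^jB^2/k_j)=O(B^2/J^2)$.

*Soundness.* Suppose the audit accepts with probability above $5/6$. Call a group *good* if its audits jointly accept with probability above $2/3$. At each level, at least half the groups are good. The table $\hat y$ has fewer than $JB$ wrong entries, and we call it good as well.

By Theorem 5.3, a good group has fictitious digit vectors. These assign totals to its children and, by addition, to its cells. Every good holder at level $j$ thereby assigns totals in $[0,2^{j+1}]$, of which at most $s_j/2$ are wrong. On the intersection of two good holders, the difference of their assignments is $s_j$-sparse and annihilated by $H^{(j)}$. So all good holders agree.

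For a cell with a good holder, let its *error* be the assigned total minus the true total. Give the other cells error zero. Let $a_j$ be the sum of the absolute errors at level $j$.

By Lemma B.2, all but $16w_j$ level-$j$ cells lie in at least $\Lambda/4$ good level-$j$ groups. The exceptional cells contribute at most $16w_j2^{j+1}=32B$ to $a_j$. For $j\ge2$, the error of any other cell is the sum of its children's errors. Hence
$$a_j\le a_{j-1}+32B .$$
Within a good level-1 group, the absolute errors sum to at most $2^tJ$. Therefore
$$a_1\le\frac4\Lambda\cdot\Lambda w_1\cdot2^tJ+32B=2^{t+1}JB+32B .$$
Since $a_J=\|\hat y-y\|_1$, this proves (3).

#### Step 2: the case $\rho=\epsilon$

Suppose first that the losses are binary. Let $J\ge1$ be least such that $B=2^J$ satisfies $\epsilon B^2\ge10C_tJ$. Then $B\ge\epsilon^{-1/2}$ and $B^2/J=O(1/\epsilon)$. If $M<B^3$, the hypothesis $M\ge\epsilon^{-2}$ forces $M=O(1)$, and we evaluate everything.

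Otherwise pad with zeros to $wB^3$ points, where $w=\lceil M/B^3\rceil\le2M/B^3$. Split the points into blocks of size $B$. Lemma B.2 gives $\Lambda=32J$ partitions of the blocks into $w$ batches. Report all block totals, and the string of Step 1 for every batch. The length is
$$MB^{-1+1/t}J^{O(1)}\le M\epsilon^{1/2-\gamma/2}J^{O(1)}.$$

The evaluator audits one uniformly chosen batch. If it accepts, it returns $M^{-1}\sum_i\hat y_i$.

If at least half the batches satisfy (3), Lemma B.2 bounds the total absolute error of all blocks by
$$16wB+4wC_tJB\le5C_tJBw\le\epsilon M .$$
So an estimate that is wrong by more than $\epsilon$ is rejected with probability at least $1/12$.

Skip the spot checks whenever they would need more than 24 times their expected number of evaluations. The rejection probability remains at least $1/24$. Repeating $\lceil24\ln(1/\delta)\rceil$ times gives $n=O(\epsilon^{-1}\ln(1/\delta))$.

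For losses in $[0,1]$, apply this scheme to each of the first $\lceil\log_2(1/\epsilon)\rceil$ binary digits, writing $1=0.11\ldots$. The evaluated positions do not depend on the input, so the same evaluations serve all digits. If the combined estimate is wrong by more than $2\epsilon$, then some digit's estimate is wrong by more than $\epsilon$. That digit is rejected with probability at least $1-\delta$. The report has $O(\epsilon^{1/2-\gamma}M)$ bits.

#### Step 3: general $\rho$

Put $\lambda=\ln(1/\epsilon)$ and $\tau=\epsilon\lambda/\rho$. If $\tau\ge1$, or if $\epsilon$ exceeds a small constant, Step 2 already gives the stated bounds. Otherwise round the losses down to multiples of $\epsilon$, and put $G=\lceil100\lambda/\tau^2\rceil$.

*Choosing bundles.* Divide the points into bundles of size $G$. The fewer than $G$ leftover points are evaluated directly.

Under a random division, each bundle mean $y_g$ is within $\tau/8$ of the overall mean except with probability $2\epsilon^3$. So with probability at least $1/2$, all but an $\epsilon^2$ fraction of the bundles have this property. There are at most $(1+1/\epsilon)^M$ rounded vectors. By a union bound, some public list of $O(M\lambda)$ divisions contains a suitable one for every vector.

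*The report.* It names a suitable division and a number $\mu\in[0,1]$ within $\tau/8$ of the overall mean. Clip the bundle means to $[\mu-\tau,\mu+\tau]$ and rescale this interval to $[0,1]$. The report also contains the string of Step 2 for these values, at accuracy
$$\epsilon'=\frac{\epsilon}{2\tau}=\frac{\rho}{2\lambda}.$$
If there are fewer than $\epsilon'^{-2}$ bundles, repeat the whole list. The total length is
$$O\bigl((M/G+\epsilon'^{-2})\,\epsilon'^{\,1/2-\gamma}+\log M+\lambda\bigr)=O\bigl(\epsilon^2M\rho^{-3/2-\gamma}\lambda^2\bigr).$$
Running Step 2 with failure probability $1/10$ costs $O(G/\epsilon')=O(\rho\epsilon^{-2})$ evaluations. It certifies the average clipped mean to within $\epsilon$.

*Checking the clipping.* For each $\Delta\in\{\tau,2\tau,4\tau,\dots\}$ with $\Delta\le1$, draw $\lceil3\Delta/\epsilon\rceil$ random bundles. Estimate each mean from $\lceil16\lambda/\Delta^2\rceil$ random points. Reject if an estimate differs from $\mu$ by more than $\Delta/2$. This costs $O(\lambda/(\tau\epsilon))=O(\rho\epsilon^{-2})$ evaluations.

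There are $O(1/\epsilon)$ estimates, and each is accurate to within $\Delta/4$ except with probability $2\epsilon^2$. A truthful report therefore passes with probability $1-O(\epsilon)$.

For soundness, let $f_\Delta$ be the fraction of bundles with $|y_g-\mu|>\Delta$. For $x\in[0,1]$,
$$(x-\tau)_+\le\sum_\Delta\Delta\,\mathbf 1\{x>\Delta\}.$$
If the average of $(|y_g-\mu|-\tau)_+$ exceeds $\epsilon$, then $\sum_\Delta\Delta f_\Delta>\epsilon$. The check then rejects with probability at least $1-e^{-3}-O(\epsilon)$.

Rounding, clipping and Step 2 each contribute at most $\epsilon$ to the error. Both failure probabilities are below $1/4$. The estimate is determined by the report and the leftover losses, so a majority vote over $O(\ln(1/\delta))$ repetitions completes the proof. ∎

**Upper bound in Theorem 4.2.** If $\tau\ge1$, or if $\epsilon$ exceeds a small constant, list all losses. Otherwise fix any division into bundles and report every bundle mean $\hat y_g$. Run the clipping check with $\hat y_g$ in place of $\mu$, and recompute $\lceil3\tau/\epsilon\rceil$ random bundles in full. We have
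$$|y_g-\hat y_g|\le\tau\mathbf 1\{y_g\ne\hat y_g\}+(|y_g-\hat y_g|-\tau)_+ .$$
An error above $2\epsilon$ is therefore rejected with probability at least $0.9$. Rescaling $\epsilon$ finishes the proof. ∎

## B Technical Lemmas

The first two lemmas are standard applications of the probabilistic method.

**Lemma B.1 (Hashing).** Let $2^D\ge3N$ and let $s\ge1$ be an integer. There are $D$ maps $[N]\to[256s]$ with the following property. Let $H$ be the matrix whose $256sD$ rows are the indicators of their fibers. Then $\|Hx\|_0\ge(D/2)\|x\|_0$ for every $s$-sparse vector $x$ over any abelian group.

*Proof.* Choose the maps at random, and fix a set of $q\le s$ indices. Expose its $Dq$ hash values in turn. Each repeats an earlier value of the same map with probability at most $1/256$. At least $Dq/4$ repeats therefore occur with probability at most $2^{Dq}256^{-Dq/4}=2^{-Dq}$.

Since $\sum_{q\ge1}N^q2^{-Dq}<1$, some choice has fewer than $Dq/4$ repeats on every such set. At least $Dq/2$ fibers then meet the set in exactly one index. ∎

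**Lemma B.2 (Covering).** Let $N\ge2$, $w\ge1$ and $\Lambda\ge16\ln N$ be integers. There are $\Lambda$ partitions of $Nw$ items into $w$ groups of size $N$ with the following property. Any collection of at least half of the $\Lambda w$ groups covers all but at most $16w$ items at least $\Lambda/4$ times.

*Proof.* We may assume $N>16$. Choose the partitions independently and uniformly. Fix a collection and a set of $16w$ items. The number of incidences between them has mean at least $8\Lambda w$. By Hoeffding's bound, it is at most $4\Lambda w$ with probability at most $e^{-2\Lambda w}$.

There are at most $2^{\Lambda w}$ collections and at most $(eN/16)^{16w}\le e^{\Lambda w}$ sets. A union bound finishes the proof. ∎

**Lemma B.3 (Reweighting [15, Lemma 1]).** Let $W$ be a subspace of $\mathbb R^M$ and let $\alpha>0$. There is a diagonal matrix $\Omega$ with entries in $[0,1]$, at most $\dim(W)/\alpha$ of which differ from one, such that the orthogonal projection onto $\Omega W$ has all diagonal entries at most $\alpha$.

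**Lemma B.4 (Routing [16]).** Every permutation of $\{0,1\}^\nu$ is a product of $2\nu-1$ *masked flips*. A masked flip chooses one coordinate and swaps some of the pairs of strings that differ only in that coordinate.
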